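# LIMITS TO THE RECOGNITION OF UNDOMINATED TREATMENT RULES

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who chooses treatments with sample data is advised to discard dominated rules. Manski (2003) showed that this is easy when an innovation with a binary outcome is compared with a known status quo. He observed that no comparable description of the undominated rules was available for experiments with bounded real outcomes. This paper shows that no decidable description exists when all outcome distributions are feasible.

In the innovation problem, I characterize dominance by copositive polynomials and prove three negative results for experiments with three subjects. When outcomes lie on a finite scale whose length is part of the input, recognition of undominated rules is NP-hard, whereas it is a linear program with two subjects. When outcomes lie in [0, 1], recognition is undecidable for rules defined by rational linear inequalities. One such rule is dominated, but not by any computable rule. The first two results extend to every stratified two-treatment experiment that samples all strata and assigns treatment 1 to at least three subjects with a common covariate value. They hold for rules whose expected welfare is exponentially close, in the size of that stratum, to that of the empirical success rule conditioning on all covariates. That rule is itself undominated.

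## 1. Introduction

The least controversial advice in statistical decision theory is to avoid a rule when another does at least as well in every state of nature and better in some. Manski (2003), applying Wald (1950) to treatment choice, made this the second of three steps. The planner evaluates rules by expected welfare, removes the dominated ones, and selects among the rest. This paper asks how far the second step can be carried out.

Manski carried it out completely in one setting. When an innovation with a binary outcome is compared with a known status quo, his Proposition 1 shows that the undominated rules are the threshold rules of Karlin and Rubin (1956). Turning to bounded real outcomes and covariates, he noted the absence of a concise characterization and confined his analysis to *conditional empirical success* (CES) rules. He also remarked, in his footnote 4, that one might know a rule to be dominated and yet be unable to name an undominated replacement. I show that both difficulties are inherent in the problem.

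Section 2 describes the experiments and earlier work. Section 3 extends the binary analysis to bounded outcomes. One rule improves on another exactly when their difference is generated by a nonzero *copositive* polynomial, that is, one which is nonnegative at nonnegative arguments. It follows that monotone rules remain undominated.

Section 4 contains the main results. With three subjects, the samples at which a rule assigns everyone to one treatment can encode an intricate system of inequalities that any improvement must satisfy. Recognition of undominated rules is consequently NP-hard on finite outcome scales, and three is the smallest sample size for which this is so unless P = NP. With outcomes in [0, 1], recognition is undecidable for rules defined by rational linear inequalities. No algorithm can even list the undominated rules of this form, or the dominated ones. I also construct a dominated rule of this form that no computable rule dominates.

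Section 5 turns to stratified experiments with two unknown treatments. I show that the CES rule conditioning on all covariates is undominated. However, modifying it on an event that has exponentially small probability in every state of nature suffices to make dominance undecidable. Thus, the difficulty is not confined to rules that perform poorly.

## 2. The Planner's Problem

### 2.1. The Experiments

There are two treatments, and welfare is the outcome of treatment. The outcome space $Y$ is either $[0,1]$ or a finite subset containing 0 and 1. Every distribution on $Y$ is feasible, and $\mu(F)$ denotes the mean of $F$. Rules are Borel functions of the data.

*Innovation experiment:* Treatment 0 has known mean $m\in(0,1)$. The planner observes $N$ independent outcomes from the unknown distribution $F$ of treatment 1. A rule $z:Y^N\to[0,1]$ gives the fraction of the population assigned to treatment 1. Its expected welfare is

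$$(1)\qquad W(z,F)=m+[\mu(F)-m]\,E_F(z).$$

*Stratified experiment:* The covariate space $X$ is finite, with known shares $P(x=\xi)>0$. For each treatment $t$ and each $\xi\in X$, the planner observes $N_{t\xi}\ge1$ outcomes from an unknown distribution $F_{t\xi}$. All observations are independent. A rule $z=(z_\xi,\xi\in X)$ gives the fraction of each group assigned to treatment 1, as a function of all the data. Its expected welfare is

$$(2)\qquad W(z,F)=\sum_{\xi\in X}P(x=\xi)\{\mu(F_{0\xi})+[\mu(F_{1\xi})-\mu(F_{0\xi})]\,E_F(z_\xi)\}.$$

Rule $z'$ *dominates* $z$ if $W(z',F)\ge W(z,F)$ for all $F$, with strict inequality for some $F$.

### 2.2. Two Simplifications

First, averaging a rule over the orderings of the subjects within each stratum leaves expected welfare unchanged. Hence, I take all rules to be symmetric and regard a sample as a multiset $M$. Sums and differences of multisets count multiplicity. Let $n(M)$ be the number of distinct orderings of $M$, and let $p^M$ be the product of $p_y$ over the elements of $M$, with multiplicity. If $p$ is a distribution with finite support and $h$ is a function of the sample, then

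$$(3)\qquad E_p(h)=\sum_M n(M)h(M)p^M.$$

This homogeneous polynomial has coefficients with the same signs as the values of $h$.

Second, the inequality $W(z',F)\ge W(z,F)$ holds in all states if it holds in those with finite support. To see this, replace each outcome distribution by the empirical distribution of $k$ independent draws from it. The means and expectations in (1) and (2) become V-statistics with bounded kernels. They converge in probability to their values under $F$ as $k\to\infty$.

### 2.3. Discussion

*Earlier Work on Dominance*

Research on treatment choice has mostly sought particular good rules. Stoye (2009) derived exact minimax-regret rules, and Hirano and Porter (2009) developed asymptotic optimality theory. Manski and Tetenov (2007) studied admissibility for a risk-averse planner, retaining binary outcomes.

The statistical literature offers general characterizations. Brown (1981) describes admissible procedures on finite sample spaces by a stepwise Bayes construction. Duanmu, Roy, and Schrittesser (2021) characterize admissibility as Bayes optimality with infinitesimal priors. These theorems do not say whether the required priors can be found. The negative results below apply to every characterization, including these. Liu (2026) proves hardness results for the different task of computing Bayes actions. I know of no earlier hardness or undecidability theorem for dominance among statistical treatment rules.

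*Sources of the Methods*

The algebraic study of power functions goes back at least to Linnik (1968). McCormack (2025) uses the polynomials (3), and their behavior on the boundary between hypotheses, to study unbiased tests. Proposition 1 applies the same idea to the difference between two rules. Propositions 2 and 6 parallel the admissibility results for nonparametric estimators of Meeden, Ghosh, and Vardeman (1985), which also work through finite supports.

Testing copositivity of a given matrix is known to be hard (Murty and Kabadi, 1987), and the clique form used below is standard (de Klerk and Pasechnik, 2002). So is the simulation of counter machines by piecewise affine maps (Blondel et al., 2001). The new step is to make a treatment rule impose these structures on all of its possible improvements.

## 3. Evaluating an Innovation with Bounded Outcomes

### 3.1. A Characterization of Dominance

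Let $\sigma(y)\in\{-1,0,1\}$ be the sign of $y-m$. Let $\rho_y=|y-m|$ for $y\ne m$ and $\rho_m=1$. Define the weight $\omega(M)=\rho^M/n(M)$, which lies in $(0,1]$.

An *array* is a real function $c$ on multisets $\alpha$ of $N-1$ outcomes. Define

$$(4)\qquad Q_c(v)=\sum_\alpha c(\alpha)v^\alpha,\qquad Dc(M)=\sum_{y\in M}\sigma(y)\,c(M-y),$$

where the second sum runs over the *distinct* elements of $M$. The array is *copositive* if $Q_c(v)\ge0$ for every nonnegative $v$ with finite support.

**Proposition 1:** In the innovation experiment, rule $z'$ dominates rule $z$ if and only if $z'-z=\omega\cdot Dc$ for some nonzero copositive array $c$. □

*Proof:* Let $h=z'-z$. Fix a finite set $A\subset Y$ containing 0 and 1. For a distribution $p$ on $A$, put $v_y=\rho_yp_y$. Then $\mu(p)-m$ and $E_p(h)$ equal, respectively,

$$L(v)=\sum_{y\in A}\sigma(y)v_y\qquad\text{and}\qquad f_A(v)=\sum_M[h(M)/\omega(M)]\,v^M.$$

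Suppose that $z'$ dominates $z$. By homogeneity, $Lf_A\ge0$ on the nonnegative orthant. The hyperplane $L=0$ meets the open orthant, and $L$ takes both signs near each point of the intersection. Hence, $f_A$ vanishes on a relatively open part of the hyperplane, so $f_A=LQ_A$ for a unique homogeneous polynomial $Q_A$. The inequality $L^2Q_A\ge0$ and continuity give $Q_A\ge0$ on the orthant.

If $A\subset A'$, uniqueness implies that $Q_{A'}$ reduces to $Q_A$ when the additional variables are set to zero. Thus, the coefficients of these polynomials define a single copositive array $c$. The coefficient of $v^M$ in $LQ_c$ is $Dc(M)$. Hence, $h=\omega Dc$, and $c\neq0$ because $h\ne0$.

Conversely, let $h=\omega Dc$ with $c$ nonzero and copositive. In each state with finite support,

$$(5)\qquad W(z',p)-W(z,p)=L(v)^2Q_c(v)\ge0.$$

The right side is a nonzero polynomial for some $A$, so it is positive in some state.

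Q. E. D.

When $Y$ is finite, any array may be scaled down to make $\omega Dc$ small. Then $z$ is dominated exactly when some nonzero copositive $c$ has $Dc\ge0$ wherever $z=0$ and $Dc\le0$ wherever $z=1$. If $N\le2$, the polynomial $Q_c$ is constant or linear, and copositivity means $c\ge0$. Normalizing the entries of $c$ to sum to one gives a linear program. Thus, *with a finite outcome space and at most two subjects, dominance can be decided in polynomial time.*

### 3.2. Monotone Rules

Call an outcome *extreme* if it is 0 or 1, and *interior* otherwise. Given a multiset $\alpha$ of fewer than $N$ interior outcomes, let $M_j$ be the sample that completes $\alpha$ with $j$ ones and $N-|\alpha|-j$ zeros. Call $z$ *monotone* if each $\alpha$ has a threshold $j_0$ such that $z(M_j)=0$ for $j<j_0$ and $z(M_j)=1$ for $j>j_0$. This class contains every $\{0,1\}$-valued rule that is nondecreasing in each outcome. It also contains the empirical success rule under any tie-breaking convention.

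**Proposition 2:** In the innovation experiment, every monotone rule is undominated. □

*Proof:* Suppose that a monotone rule is dominated, and let $c$ be the array of Proposition 1. Let $k$ be the least number of interior outcomes in a multiset at which $c\ne0$. Fix any interior multiset $\alpha$ of size $k$. Let $c_j$ be the value of $c$ at $\alpha$ completed with $j$ ones and $N-1-k-j$ zeros, and set $c_{-1}=c_{N-k}=0$.

Minimality of $k$ gives $Dc(M_j)=c_{j-1}-c_j$. This is nonnegative for $j<j_0$ and nonpositive for $j>j_0$. Working inward from the two ends shows that every $c_j\le0$.

Hence, $c\le0$ on all multisets with exactly $k$ interior outcomes, and $c(\beta)<0$ at one of them. Let $v$ equal 1 at the extreme outcomes, $\varepsilon$ at the interior elements of $\beta$, and zero elsewhere. Then $Q_c(v)$ is a negative multiple of $\varepsilon^k$ plus $O(\varepsilon^{k+1})$. This contradicts copositivity.

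Q. E. D.

The converse holds when $Y=\{0,1\}$. A non-monotone rule has $z(M_i)>0$ and $z(M_j)<1$ for some $i<j$. The array with $c_i=\dots=c_{j-1}=1$ and other entries zero then yields an improvement. This recovers Manski's Proposition 1. The next section shows what becomes of the converse when outcomes are not binary.

## 4. Recognizing Undominated Rules with Three Subjects

### 4.1. The Setting

In this section, $N=3$ and $m=\frac12$. Arrays are functions of pairs, and I write pairs and samples as strings. An interior outcome is *high* if it exceeds $\frac12$ and *low* if it is below $\frac12$.

A *specification* consists of two disjoint Borel sets $E^+,E^-$ of interior pairs and two disjoint Borel sets $C^+,C^-$ of interior samples. An array *conforms* to the specification if

$$(6)\qquad \begin{aligned}&c\ge0\text{ on }E^+,\quad c\le0\text{ on }E^-,\quad c=0\text{ on all other pairs},\\ &Dc\ge0\text{ on }C^+,\quad Dc\le0\text{ on }C^-.\end{aligned}$$

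Associate the following rule with the specification:

- If two or more outcomes are extreme, $z=0$.
- If $\alpha$ is an interior pair, $z(1\alpha)=1[\alpha\in E^-]$ and $z(0\alpha)=1[\alpha\in E^+]$.
- On interior samples, $z=0$ on $C^+$, $z=1$ on $C^-$, and $z=\frac12$ otherwise.

**Lemma 1:** If $z'$ dominates this rule, the array of Proposition 1 conforms to the specification and satisfies

$$(7)\qquad c(\alpha)=[z'(1\alpha)-z(1\alpha)]/\omega(1\alpha)\quad\text{for every interior pair }\alpha.$$

Conversely, the rule is dominated if some nonzero, bounded, Borel, copositive array conforms. □

*Proof:* Dominance requires $Dc\ge0$ where $z=0$ and $Dc\le0$ where $z=1$. The samples $111$, $110$, $100$, and $000$ give

$$0\le c(11)\le c(10)\le c(00)\le0.$$

For interior $y$, the samples $11y$, $10y$, and $00y$ then give $0\le c(1y)\le c(0y)\le0$. Thus, $c$ vanishes on every pair containing an extreme outcome. It follows that $Dc(1\alpha)=c(\alpha)$ and $Dc(0\alpha)=-c(\alpha)$ for interior $\alpha$. This yields (7) and the first line of (6). The second line is immediate.

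Conversely, a conforming array has $Dc\ge0$ where $z=0$ and $Dc\le0$ where $z=1$. If it is bounded and Borel, then $z+\varepsilon\omega Dc$ is a rule for small $\varepsilon>0$. Proposition 1 completes the proof.

Q. E. D.

### 4.2. Finite Outcome Scales

I use the following theorem, together with the NP-hardness of deciding whether a graph has a clique of given size (Karp, 1972).

*Clique Theorem (Motzkin and Straus, 1965):* If a graph has no clique with more than $k$ vertices, then for all $v\ge0$,

$$2\sum_{\text{edges }ii'}v_iv_{i'}\le(1-1/k)\Big(\sum_iv_i\Big)^2.\qquad\square$$

**Proposition 3:** Let $N=3$ and $m=\frac12$. Given an even integer $K$ and the table of a $\{0,\frac12,1\}$-valued rule on $Y=\{0,1/K,\dots,1\}$, it is NP-hard to decide whether the rule is undominated. □

*Proof:* Take a nonempty graph and a target clique size $k$, no larger than the number of vertices. Let $d\ge1$ be the least integer with $2^d+2>k$, and put $\kappa=2^d$. Add $\kappa+2-k$ vertices, each adjacent to all others. The enlarged graph has no isolated vertex. It has a clique of size $\kappa+2$ exactly when the original has one of size $k$.

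Choose distinct high outcomes to serve as the vertices $i$ and as auxiliary points $e,a_1,b_1,\dots,a_d,b_d$. Choose distinct low outcomes $w_0,\dots,w_d$. A value of $K$ linear in the number of vertices suffices, as does any larger one. Consider the following inequalities, in which $1\le j\le d$ and $i\neq i'$.

| | Sample | Inequality |
|---|---|---|
| 1 | $iiw_0$ | $c(ii)\le c(iw_0)$ |
| 2 | $ii'w_0$, with $i,i'$ not adjacent | $c(ii')\le c(iw_0)+c(i'w_0)$ |
| 3 | $iw_0w_0$ | $c(iw_0)\le c(w_0w_0)$ |
| 4 | $w_{j-1}w_{j-1}a_j$ | $c(w_{j-1}w_{j-1})\le c(w_{j-1}a_j)$ |
| 5 | $w_{j-1}a_jb_j$ | $c(w_{j-1}a_j)\le c(a_jb_j)$ |
| 6 | $a_jb_jw_j$ | $c(a_jb_j)\le c(a_jw_j)+c(b_jw_j)$ |
| 7 | $yw_jw_j$, with $y=a_j,b_j$ | $c(yw_j)\le c(w_jw_j)$ |
| 8 | $w_dw_de$ | $c(w_dw_d)\le c(w_de)$ |
| 9 | $iw_de$ | $c(w_de)\le c(ie)$ |
| 10 | $ii'e$, with $i,i'$ adjacent | $c(ii')+c(ie)+c(i'e)\le0$ |

Let $E^-$ be the edges of the graph, and let $E^+$ be all other pairs appearing in the last column. Put the samples of rows 1, 2, 3, 6, and 7 in $C^+$, and those of the other rows in $C^-$. The pairs $w_{j-1}b_j$ and $iw_d$ are in neither $E^+$ nor $E^-$. Hence, by (4), the second line of (6) is exactly the displayed list. The table of the associated rule can be written in polynomial time.

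Let $c$ conform, and put $\gamma=c(w_de)\ge0$. Rows 4–8 give $c(w_jw_j)\le2^{d-j}\gamma$. Rows 1 and 3 then give $c(ii)\le\kappa\gamma$. Rows 9 and 10 give $c(ii')\le-2\gamma$ on edges.

Suppose that there is a clique of size $\kappa+2$ and that $c$ is copositive. At the indicator $v$ of the clique,

$$0\le Q_c(v)\le\gamma[\kappa(\kappa+2)-(\kappa+2)(\kappa+1)]=-\gamma(\kappa+2).$$

Hence, $\gamma=0$. Rows 1–8 now force $c$ to vanish on $E^+$, except possibly at the pairs $ie$. Copositivity at the indicator of an edge gives $c(ii')\ge0$, so $c$ vanishes on $E^-$. Row 10 then gives $c(ie)=0$, because every vertex has a neighbor. Thus, $c=0$, and the rule is undominated by Lemma 1.

Suppose instead that there is no such clique. Set $\gamma=1$ and make every row an equality. The resulting array conforms and is nonnegative except on edges. On pairs of vertices, $c(ii)=\kappa$, while $c(ii')$ equals $-2$ on edges and $2\kappa$ otherwise. Hence,

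$$Q_c(v)\ge\kappa\Big(\sum_iv_i\Big)^2-2(\kappa+1)\sum_{\text{edges }ii'}v_iv_{i'}\ge0$$

by the Clique Theorem. The rule is dominated by Lemma 1.

Q. E. D.

### 4.3. Real Outcomes

Now let $Y=[0,1]$. Call a set *linear* if it is a finite Boolean combination of linear inequalities with rational coefficients. A *linear rule* takes values in $\{0,\frac12,1\}$ and has linear level sets, which are presented to an algorithm by their defining formulas. The empirical success rule that resolves ties in favor of treatment 0 is an example.

*Systems of Comparisons*

Let $S$ be a finite set of labels, and call the elements of $S\times(0,1]^2$ *nodes*. A *comparison* is a requirement of the form

$$(8)\qquad g(s,\phi(u_1),\psi(u_2))\le g(s',\phi'(u_1),\psi'(u_2))\quad\text{for all }(u_1,u_2)\in\Gamma.$$

Here $\Gamma\subset(0,1]^2$ is linear, and $\phi,\psi,\phi',\psi'$ are affine maps with rational coefficients, possibly constant, such that both arguments of $g$ are nodes. I call these two nodes the *source* and the *target*. A *system* is a finite list of comparisons and a set $Z$ of nodes that is linear for each label. A *valuation* is a nonnegative function $g$ on the nodes that vanishes on $Z$ and satisfies every comparison.

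**Lemma 2:** From any system, one can compute a linear rule $z$ and a coding of nodes $\nu$ as interior pairs $\alpha(\nu)$, rational nodes having rational codes, with these properties:

(a) If the system has a nonzero bounded Borel valuation, then $z$ is dominated.

(b) If $z'$ dominates $z$, then $g(\nu)=z'(1\alpha(\nu))/\omega(1\alpha(\nu))$ is a nonzero valuation. □

*Proof:* Choose injective rational affine maps on $(0,1]$ with pairwise disjoint ranges. The maps $A_s$, $s\in S$, and one further map $B$ take high values. The maps $A_\tau$ and $B_\tau$, one pair for each comparison $\tau$, take low values. Code node $(s,u_1,u_2)$ by the pair $A_s(u_1)B(u_2)$.

Fix a comparison $\tau$ and a point $(u_1,u_2)$ of its set $\Gamma$. Let $ab$ code the source and $a'b'$ the target. Put $a^*=A_\tau(u_1)$ and $b^*=B_\tau(u_2)$. Call $ab^*$, $a^*b^*$, and $a^*b'$ *links*.

Let $E^-$ be empty. Let $E^+$ consist of all links and the codes of all nodes outside $Z$. For every $\tau$ and $(u_1,u_2)$, put the samples $abb^*$ and $aa^*b^*$ in $C^+$, and put $a^*b^*b'$ and $a^*a'b'$ in $C^-$. These four kinds of sample draw on different combinations of ranges, so $C^+$ and $C^-$ are disjoint. All four sets are finite unions of affine images of linear sets. Fourier–Motzkin elimination therefore presents the associated rule as a linear rule.

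Every pair in $E^+$ has one element in an $A$-range and one in a $B$-range. Thus, one of the three terms in (4) vanishes at each of the four samples. The second line of (6) becomes

$$(9)\qquad c(ab)\le c(ab^*)\le c(a^*b^*)\le c(a^*b')\le c(a'b').$$

A conforming array therefore restricts to a valuation on the codes. If that valuation is zero, (9) makes the array zero. Together with (7) and the fact that $z(1\alpha)=0$, this proves (b).

To prove (a), give each code the value of its node. Give $ab^*$ and $a^*b^*$ the value of the source, give $a^*b'$ the value of the target, and set all other entries to zero. This is well defined. The pair $ab^*$ determines $\tau$, $a$, and $u_2$, and hence the source. The pair $a^*b^*$ determines $\tau$, $u_1$, and $u_2$. The pair $a^*b'$ determines $\tau$, $u_1$, and $b'$, and hence the target. The array is nonzero, bounded, and Borel, and it satisfies (9). It is copositive because it is nonnegative. Lemma 1 applies.

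Q. E. D.

*Counter Machines*

A *two-counter machine* has finitely many labels and two nonnegative integer counters $(n_1,n_2)$. At each step it inspects its label and compares the counters with constants. It then halts, or it adds specified integers to the counters and moves to a specified label.

Let every $u\in(2^{-n-1},2^{-n}]$ represent the counter value $n$. Then each node represents a configuration of the machine. The condition $n\ge d$ becomes $u\le2^{-d}$, and adding $d$ becomes multiplication by $2^{-d}$. Thus, each non-halting node $\nu$ has a successor $\nu^+$. The requirement $g(\nu)\le g(\nu^+)$ for all such $\nu$ is a finite list of comparisons, and so is its reverse.

A *Fractran program* is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first listed fraction that yields an integer, and it halts when none does.

*Uniform Halting Theorem (Endrullis, Grabmayer, and Hendriks, 2009, Theorem 2.2):* Deciding whether a Fractran program halts from every positive integer is $\Pi^0_2$-complete. □

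If a problem is $\Pi^0_2$-hard, no algorithm can enumerate its positive instances, and none can enumerate its negative instances.

**Proposition 4:** Let $N=3$, $m=\frac12$, and $Y=[0,1]$. Deciding whether a linear rule is undominated is $\Pi^0_2$-hard. In particular, it is undecidable, and neither the undominated nor the dominated linear rules can be enumerated by an algorithm. □

*Proof:* Take a Fractran program $e_1/d_1,\dots,e_k/d_k$ in lowest terms. Build a machine with three labels for each $i$:

- At $\mathrm{Test}_i$, add $(-d_i,1)$ and stay if $n_1\ge d_i$. Go to $\mathrm{Undo}_i$ if $0<n_1<d_i$. Go to $\mathrm{Mult}_i$ if $n_1=0<n_2$. Halt if $n_1=n_2=0$.
- At $\mathrm{Mult}_i$, add $(e_i,-1)$ and stay if $n_2>0$. Otherwise, go to $\mathrm{Test}_1$.
- At $\mathrm{Undo}_i$, add $(d_i,-1)$ and stay if $n_2>0$. Otherwise, go to $\mathrm{Test}_{i+1}$, or halt if $i=k$.

From $(\mathrm{Test}_1,n,0)$ with $n\ge1$, the machine reaches $(\mathrm{Test}_1,n',0)$, where $n'$ is the Fractran successor of $n$. It halts if there is no successor. From an arbitrary configuration, it halts or reaches some $(\mathrm{Test}_1,n,0)$, because each loop exhausts a counter and each exit from an Undo label raises $i$ or halts. Hence, the machine halts from every configuration exactly when the program halts from every positive integer.

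Form the system with comparisons $g(\nu)\le g(\nu^+)$, and let $Z$ be the halting nodes. If the machine always halts, every valuation is zero. The rule of Lemma 2 is then undominated. Otherwise, the indicator of the nodes from which the machine never halts is a nonzero valuation. It is Borel because these nodes form a countable union of rectangles. The rule is then dominated.

Q. E. D.

It follows that no scheme of finite, mechanically checkable certificates can certify exactly the undominated linear rules. This is so whether the certificates describe priors, sequences of priors, or anything else.

### 4.4. A Dominated Rule with No Computable Improvement

Call a rule *computable* if some algorithm, given rational outcomes and a positive rational tolerance, returns the allocation to within that tolerance. Nothing is required at irrational outcomes.

I use two classical facts. There are disjoint recursively enumerable sets of nonnegative integers, $K_0$ and $K_1$, such that no decidable set contains $K_1$ and is disjoint from $K_0$ (Rogers, 1967). Moreover, any partial computable function can be computed by a two-counter machine that receives input $k$ as the counter values $(2^k,0)$ (Minsky, 1967, Chapter 14).

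**Proposition 5:** Let $N=3$, $m=\frac12$, and $Y=[0,1]$. There is a linear rule that is dominated but is not dominated by any computable rule. □

*Proof:* Take a machine with halting labels $H_0$ and $H_1$ that, from $(\mathrm{Start},2^k,0)$, reaches $H_i$ exactly when $k\in K_i$. Add a label that the machine does not use, and fix one rational node $\nu_0$ with that label. Let $Z$ be the nodes labeled $H_0$. Impose these comparisons:

- $g(\nu)=g(\nu^+)$ whenever $\nu$ has a successor;
- $g(\nu)\le g(\nu_0)$ for every node $\nu$;
- $g(\nu_0)\le g(\nu)$ for every node $\nu$ labeled $H_1$.

The function equal to zero at nodes leading to $H_0$, and to one elsewhere, is a nonzero Borel valuation. Hence, the rule of Lemma 2 is dominated.

Suppose that a computable rule dominates it. Symmetrization preserves computability, so Lemma 2(b) gives a nonzero valuation $g$ that can be computed to any accuracy at rational nodes. The second requirement implies $g(\nu_0)>0$.

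Let $\lambda_k$ be the node $(\mathrm{Start},2^{-2^k},1)$. Then $g(\lambda_k)=0$ for $k\in K_0$, and $g(\lambda_k)=g(\nu_0)$ for $k\in K_1$. Fix a rational $\theta$ with $0<\theta<g(\nu_0)$. Compute $g(\lambda_k)$ to within $\theta/3$, and accept $k$ if the result exceeds $\theta/2$. This decides a set that contains $K_1$ and is disjoint from $K_0$, a contradiction.

Q. E. D.

Manski's footnote contemplated a planner unable to identify an *undominated* improvement. A planner holding the rule of Proposition 5 can prove that it is dominated but cannot compute any improvement at all.

## 5. Stratified Experiments with Covariates

### 5.1. The Conditional Empirical Success Rule

Consider the stratified experiment. The CES rule conditioning on all covariates, with Manski's tie-breaking convention, is $z^*_\xi=1[\bar y_{1\xi}>\bar y_{0\xi}]$, where $\bar y_{t\xi}$ is a stratum average.

Let $p$ and $r$ be nonnegative vectors indexed by finite sets $A_1$ and $A_0$ of outcomes. Define

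$$(10)\qquad L(p,r)=\sum_{y\in A_1}\sum_{w\in A_0}(y-w)p_yr_w.$$

For probability vectors, this is the treatment effect $\mu(p)-\mu(r)$. Given constants $\lambda_1,\lambda_0>0$, define the *score* of the monomial $p^Mr^{M'}$ to be $\lambda_1$ times the sum of $M$ minus $\lambda_0$ times the sum of $M'$.

**Lemma 3:** Suppose that $\max A_1>\min A_0$ and $\min A_1<\max A_0$. Let $f$ be a polynomial with $Lf\ge0$ on the nonnegative orthant. Suppose that, for some $\theta$, its monomials with positive coefficients have score at most $\theta$ and those with negative coefficients have score at least $\theta$. Then $f=0$. □

*Proof:* Suppose $f\ne0$, and let $f^+$ and $f^-$ collect its terms of highest and lowest score. Take positive $(p,r)$, and replace $p_y$ by $p_y\exp(\eta\lambda_1y)$ and $r_w$ by $r_w\exp(-\eta\lambda_0w)$. This multiplies each monomial by the exponential of $\eta$ times its score.

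The form $L$ is eventually positive as $\eta\to\infty$ and eventually negative as $\eta\to-\infty$. Hence, $f^+\ge0\ge f^-$ on the open orthant. So $f^+$ has a positive coefficient and $f^-$ has a negative one. The highest score is therefore at most $\theta$, and the lowest is at least $\theta$. It follows that $f=f^+=f^-$. Thus, $f$ is both nonnegative and nonpositive, a contradiction.

Q. E. D.

**Proposition 6:** In a stratified experiment, suppose that $z_\xi=z^*_\xi$ for some $\xi$ and that $W(z',F)\ge W(z,F)$ for all $F$. Then $z'_\xi=z^*_\xi$. In particular, $z^*$ is undominated. □

*Proof:* Fix a finite $A\subset Y$ containing 0 and 1. Give both treatments the uniform distribution on $A$ at every covariate value other than $\xi$. Those groups then contribute nothing to the difference in expected welfare.

Let $f(p,r)$ be the expectation of $z'_\xi-z^*_\xi$ when $(F_{1\xi},F_{0\xi})=(p,r)$ are distributions on $A$. Then $Lf\ge0$. With $\lambda_t=1/N_{t\xi}$, the score is $\bar y_{1\xi}-\bar y_{0\xi}$. Lemma 3 applies with $\theta=0$, so $f=0$.

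Each coefficient of $f$ is a sum, over the data of the other groups, of positively weighted values of $z'_\xi-z^*_\xi$. These values all have the same weak sign, so all are zero. The set $A$ was arbitrary.

Q. E. D.

### 5.2. Rules Close to the Conditional Empirical Success Rule

**Proposition 7:** Fix a stratified experiment in which $N_{1\xi^*}=k+3$ for some $\xi^*\in X$ and $k\ge0$.

(a) On the scales $Y=\{0,1/K,\dots,1\}$, with $K$ part of the input, it is NP-hard to decide from its table whether a rule is undominated.

(b) On $Y=[0,1]$, it is $\Pi^0_2$-hard to decide whether a linear rule is undominated.

(c) If $Y=[0,1]$ and $X$ has one element, some dominated linear rule is not dominated by any computable rule.

Each statement remains true for rules $\tilde z$ satisfying, with the convention $0^0=1$,

$$(11)\qquad \sup_F|W(\tilde z,F)-W(z^*,F)|\le\frac{(k+3)!}{6\,k^k}.\qquad\square$$

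*Proof:* Let $z$ be any of the three-subject rules constructed in Section 4, taking $K>k$ in case (a). Let $\Pi_1$ consist of $k$ distinct rational interior outcomes. Let $\Pi_0$ consist of $N_{0\xi^*}-1$ copies of $\frac12$.

Let $\tilde z$ coincide with $z^*$, with one exception. Suppose that group $\xi^*$ has treatment-1 sample $\Pi_1+M$ and treatment-0 sample $\Pi_0+w$, for some triple $M$ and outcome $w$. Then set

$$\tilde z_{\xi^*}=z(M)\ \text{ if }w=\tfrac12,\qquad \tilde z_{\xi^*}=\tfrac12\ \text{ otherwise}.$$

The exception requires the treatment-1 sample to contain $\Pi_1$. There are $(k+3)!/6$ ways to place its elements among the subjects. Each placement has probability at most $k^{-k}$, by the inequality of arithmetic and geometric means. This proves (11). I now show that $\tilde z$ is dominated exactly when $z$ is.

*Suppose that $z+h$ dominates $z$.* Let $c$ be the corresponding array, and put $q(\alpha)=\rho^\alpha c(\alpha)$. By Lemma 1, $q(\alpha)=2n(1\alpha)h(1\alpha)$ on interior pairs and $q=0$ on other pairs. So $q$ is bounded and Borel. The form $R(p)=\sum_\alpha q(\alpha)p^\alpha$ is nonzero and is nonnegative for $p\geq0$. At each exceptional sample, add to $\tilde z_{\xi^*}$ the amount

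$$\frac{\varepsilon\sum_{y\in M}(y-w)\,q(M-y)}{n(\Pi_1+M)\,n(\Pi_0+w)},$$

where the sum is over distinct elements. This amount is uniformly $O(\varepsilon)$. At $w=\frac12$, it equals $\varepsilon h(M)n(M)/n(\Pi_1+M)$. Hence, the result is a rule for small $\varepsilon>0$. When $(F_{1\xi^*},F_{0\xi^*})=(p,r)$ have finite support, the gain in expected welfare is

$$\varepsilon P(x=\xi^*)\,p^{\Pi_1}r^{\Pi_0}L(p,r)^2R(p).$$

This is always nonnegative and sometimes positive. So $\tilde z$ is dominated.

*Suppose that $z'$ dominates $\tilde z$.* By Proposition 6, the two rules agree for every $\xi\ne\xi^*$, so they differ for $\xi^*$. By the polynomial representation (3), there are finitely supported distributions for the other groups under which the average of $z'_{\xi^*}-\tilde z_{\xi^*}$ over their data is not identically zero. Call this average $h$. It depends only on the data of group $\xi^*$, and $\tilde z_{\xi^*}+h$ takes values in $[0,1]$.

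Take any finite $A\subset Y$ that contains $0,\frac12,1$ and $\Pi_1$, and on which $h$ is not identically zero. Let $f(p,r)$ be the expectation of $h$ for distributions on $A$. Then $f\ne0$ and $Lf\ge0$.

I claim that $p^{\Pi_1}r^{\Pi_0}$ divides $f$. Let $\zeta$ be one of the variables in this monomial, and let $\zeta^jf'$ collect the terms of $f$ of lowest degree in $\zeta$. Dividing by $\zeta^j$ and letting $\zeta\to0$ gives $L'f'\ge0$, where $L'$ is (10) with that variable removed. If $j$ were less than the exponent of $\zeta$ in $p^{\Pi_1}r^{\Pi_0}$, every sample contributing to $f'$ would be governed by the CES rule. The removed outcome is interior, so Lemma 3 would apply with a shifted threshold and give $f'=0$. This contradiction proves the claim.

Thus, there are cubic forms $f_w$ such that

$$(12)\qquad f=p^{\Pi_1}r^{\Pi_0}\sum_{w\in A}r_wf_w(p),\qquad L(p,r)\sum_{w\in A}r_wf_w(p)\ge0.$$

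The inequality holds on the closed orthant by continuity.

Next, $f_{1/2}\ne0$. Suppose otherwise, and take any $w\neq\frac12$. Let $p$ be a distribution with mean strictly between $\frac12$ and $w$. Distributions $r$ with positive mass at exactly these two points can make $L$ positive or negative. Then (12) forces $f_w(p)=0$. These $p$ form a nonempty open subset of the simplex, so $f_w=0$. This holds for every $w$, contradicting $f\ne0$.

Finally, define

$$h_3(M)=\frac{n(\Pi_1+M)}{(k+3)!\,n(M)}\;h(\Pi_1+M,\ \Pi_0+\tfrac12).$$

The factor multiplying $h$ lies in $(0,1]$, so $z+h_3$ is a rule. Moreover, $E_p(h_3)=f_{1/2}(p)/(k+3)!$. Letting $r$ be degenerate at $\frac12$ in (12) shows that $[\mu(p)-\frac12]E_p(h_3)$ is nonnegative and not identically zero. Every finite subset of $Y$ lies in some such $A$. Hence, $z+h_3$ dominates $z$.

The rule $\tilde z$ is linear when $z$ is. With the design fixed, its table has size polynomial in $K$. Thus, (a) and (b) follow from Propositions 3 and 4. When $X$ has one element, there are no other groups to average over, so $z+h_3$ is computable if $z'$ is. Thus, (c) follows from Proposition 5.

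Q. E. D.

By Stirling's formula, the bound in (11) is of order $k^{7/2}e^{-k}$. It is below $10^{-14}$ when the stratum has fifty subjects. Manski's bounds on the maximum regret of the CES rule therefore apply to the rules of Proposition 7, up to this error.

## 6. Conclusion

Half of the binary-outcome theory survives the passage to bounded outcomes. Monotone rules remain undominated in the innovation experiment, and the CES rule conditioning on all covariates is undominated in stratified experiments. What does not survive is a decidable description of all undominated rules. Manski's restriction of attention to a tractable family was therefore not a gap that a better complete class theorem could close.

These are worst-case results about the recognition of undominated rules. They do not imply that a single good rule is hard to find. The hard rules are not monotone, as Proposition 2 requires in the innovation experiment. The NP-hardness result lets the number of outcome values grow, and the undecidability results use the feasibility of discrete outcome distributions. I have not determined whether dominance of linear rules is decidable with two subjects, nor have I treated designs with random stratum sizes.
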